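\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\cc}[1]{\mathcal{#1}}

\begin{document}

\title{Sampling Rate Limits of the Robust MD-CRT with Outliers or Multiple Frequencies: A Polynomial Advantage of Non-Diagonal Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multidimensional Chinese remainder theorem (MD-CRT) recovers a frequency vector from lattice samplers whose rates are the determinants of the matrix moduli. Guo and Xia asked whether non-diagonal moduli are fundamentally better than diagonal ones under a rate bound $q$. For one frequency without outliers, they found equal dynamic ranges and a constant-factor gain in robustness. We show that the orders of growth differ when enough remainders may be outliers, or when there are several frequencies.
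We consider a fixed dimension $D\ge2$, frequencies in a cube of side $N$, any number of moduli, and worst-case errors measured modulo each lattice. If a fixed fraction $\eta<1/2$ of the remainders is arbitrary and the rest are exact, the largest side satisfies $\log N\sim(1-2\eta)q$. Diagonal moduli reach only $\log N=\Theta(q^{1/s})$, where $s=\lfloor2\eta D\rfloor+1$. If the rest have errors up to $\tau$, $N$ is polynomial in $\tau$, and the required accuracy $\rho$ is a large enough constant multiple of $\tau$, then the least rate is $\Theta(\tau)$, while diagonal moduli need $\Omega(\tau^s)$.
Our main result treats up to $k$ frequencies, and also outliers with $k=1/(1-2\eta)$. For $k\le\tau^D$, the least rate has $D$ phases, of orders $k^{2-d/D}\tau^d$ with $1\le d\le D$, selected by the ratio $\rho/\tau$. Diagonal moduli need $\Omega((k\tau)^D)$ whenever $k>D$. The rate bounds assume $N>6k\rho$. Outside constant-factor windows between the phases, they match up to a factor $O(\log N)$, and up to a constant if $d\ge2$ and $\log N\le\tau$. Moduli attaining these two bounds can be decoded in time polynomial in $q$.
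\end{abstract}

\begin{IEEEkeywords}
Multidimensional Chinese remainder theorem (MD-CRT), dynamic range, robustness, outliers, multiple frequencies, non-separable sampling.
\end{IEEEkeywords}

\section{Introduction}

The Chinese remainder theorem (CRT) allows a high frequency to be measured with several slow samplers, each of which reports a remainder. Robust versions tolerate a small error in every remainder \cite{wang10,xiao14}, and their trade-off between range and error tolerance has been studied in \cite{xiao17,guo26b}. The multidimensional CRT (MD-CRT) and its robust versions \cite{MD1,MD2} do the same for frequency vectors. Their moduli are integer matrices, and the absolute determinant of a modulus is the rate of its sampler.

Diagonal moduli only run a scalar CRT on each axis. Guo and Xia \cite{guo26} therefore asked whether non-diagonal moduli can do fundamentally more when every rate is at most $q$. They proved that the maximum dynamic range in dimension $D$ is $\mathrm{lcm}(1,\dots,q)^D$ for both classes. For robustness, they showed that a non-diagonal common factor can have a longer shortest vector. Hermite's constant limits this gain to a factor depending only on $D$, which is asymptotically about $1.075$ for $D=2$. For scalar modulo converters, they later showed that mixing the coordinates reduces the number of channels from $2D$ to $D+1$ \cite{precoded}.

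These comparisons concern one unknown vector, with every remainder nearly correct. An undersampling system may violate both assumptions. A sampler may select the wrong spectral peak and report an arbitrary remainder, called an \emph{outlier}. The signal may also contain several frequencies, whose remainders arrive without labels \cite{xia99,gMDCRT}. In this paper, we answer the question of \cite{guo26} in these two settings, for both dynamic range and robustness. Frequencies lie in a cube of side $N$, and the number of moduli is unrestricted, as in the dynamic range theorem of \cite{guo26}. Our converse bounds hold for every reconstruction algorithm.

We first study the dynamic range without small errors. With a fixed fraction $\eta<1/2$ of outliers, the largest side satisfies $\log N\sim(1-2\eta)q$. Diagonal moduli fall short for every $\eta>0$. They reach $\log N=\Theta(q^{1/s})$ with $s=\lfloor2\eta D\rfloor+1$, so their range becomes subexponential at $\eta=1/(2D)$. With two frequencies, the optimum is $\log N\sim q/2$, against $O(\sqrt q)$ for diagonal moduli.

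We then allow remainder errors of size $\tau$, and ask for the least rate $q^*$ that permits a reconstruction error of at most $\rho$. Let $k$ be the maximum number of frequencies, or $1/(1-2\eta)$ in the case of outliers, and let $N>6k\rho$. Our main result is the law
\begin{equation}\label{eq:phi}
q^*\asymp\Phi_d:=k\,\tau^d\min\{\tau,k^{1/D}\}^{D-d}.
\end{equation}
Here phase $d$ is the range $Ck^{1/d}\le\rho/\tau\le ck^{1/(d-1)}$, for constants $c,C$ depending on $D$. Phase $D$ extends down to $\rho/\tau=2$, and phase $1$ has no upper end. We prove \eqref{eq:phi} up to a constant when $d\ge2$ and $\log N\le\tau$, and up to a factor $O(\log N)$ in general. In phase $1$, we remove the logarithm when $N$ is polynomial in $\tau$ and $k$ is at most a small power of $\tau$.

Diagonal moduli need a rate of at least $(2k\tau/D)^D$ in every phase once $k>D$. Thus, for $\log N\le\tau$, they lose a factor of order $k^{D-1}$ already at $\rho=2\tau$. For a fixed $k>D$, a polynomial range, and a large enough constant $\rho/\tau$, they lose a factor of order $\tau^{D-1}$. The lattices that give this larger gain have very short vectors, so they would be rejected by the design criterion of \cite{guo26}.

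Several ingredients come from earlier work. Outliers in the scalar CRT are the subject of CRT codes \cite{GRS}. Mixed small and unrestricted errors were studied for polynomial remainders in \cite{xiao15}, and robust recovery of several integers in \cite{hxiao}. Our sufficient condition for several frequencies uses the pigeonhole argument of \cite{xia99,gMDCRT}. Hashing frequencies by primes and by rank-one lattices is standard in sparse Fourier analysis \cite{iwen,kammerer}. The exponent in phase $1$ is related to the theorem of B\'ar\'any, Harcos, Pach, and Tardos \cite{BHPT} on covering lattice points by hyperplanes; see \cite{BCV} for other subspaces. Our decoder uses the lattice method for CRT list decoding \cite{boneh,GSS}. The new contributions are the converse bounds for diagonal and for arbitrary moduli, and the integer projections that attain \eqref{eq:phi}.

Section~\ref{s2} collects the tools we need. Section~\ref{s3} defines the two problems and analyzes their dynamic ranges. Section~\ref{s4} proves the lower bounds on the rate, and Section~\ref{s5} gives the constructions and the decoder. Section~\ref{s6} concludes the paper.

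\section{Preliminaries}\label{s2}

Throughout, $D\ge2$, $\|\cdot\|$ is the maximum norm, $\|\cdot\|_2$ is the Euclidean norm, and $\vv e_j$ is the $j$-th unit vector. Logarithms are natural, and $\cc Q_N=\{0,\dots,N-1\}^D$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D$ and may change between occurrences.

\begin{enumerate}[leftmargin=1.4em]
\item \textbf{Lattices:} A nonsingular integer matrix $\vv M$ generates the lattice $\Lambda=\vv M\Z^D$. Its index in $\Z^D$ is $m=|\det\vv M|$, and $m\Z^D\subseteq\Lambda$. Every sublattice of finite index arises in this way, so we often specify a modulus by its lattice. We write $\|\vv x\|_\Lambda=\min_{\vv v\in\Lambda}\|\vv x-\vv v\|$.

\item \textbf{Primes:} For $y\ge4$, the set $\cc P(y)$ of primes in $(y/2,y]$ has at least $cy/\log y$ elements. Hence a nonzero integer $n$ is divisible by at most a fraction
\begin{equation}\label{eq:primes}
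C\log|n|/y
\end{equation}
of them. These two constants are absolute. By the prime number theorem, the corresponding fraction of the primes in $(y/\log y,y]$ is at most $(1+o(1))\log|n|/y$, uniformly in $n$. Also, $\log\mathrm{lcm}(1,\dots,\lfloor y\rfloor)\sim y$.

\item \textbf{Successive minima:} Let $\cc K$ be a symmetric convex body, and let $\lambda_j$ be the least $\lambda$ such that $\lambda\cc K$ contains $j$ independent vectors of $\Lambda$. Minkowski's second theorem gives $\lambda_1\cdots\lambda_D\,\mathrm{vol}(\cc K)\le2^D\det\Lambda$. For $\cc K=[-1,1]^D$, Henk's bound \cite{henk} gives
\begin{equation}\label{eq:henk}
|\Lambda\cap[-t,t]^D|\le2^{D-1}\prod_{j=1}^D(2t/\lambda_j+1).
\end{equation}

\item \textbf{Lattice reduction:} In an integer lattice of full rank $\nu$ and determinant $V$, a nonzero vector of Euclidean length at most $2^{(\nu-1)/4}V^{1/\nu}$ can be found in polynomial time. So can the integer roots of a nonzero integer polynomial \cite{LLL}.

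\item \textbf{Fractional parts:} For every $u\ge2$ there are $\theta\in(0,1/2]$ and $C_u$ with the following property. If $q^{3/2}\le y\le q^u$, then $y/m$ is within $\delta$ of an integer for at most a fraction
\begin{equation}\label{eq:vdc}
2\delta+C_uq^{-\theta}
\end{equation}
of the integers $m\in(q/2,q]$. Indeed, for $1\le h\le q$, choose $j\ge2$ with $q^{-3/2}\le hy/q^{j+1}\le q^{-1/2}$. Van der Corput's $j$-th derivative test \cite[Thms.~5.9, 5.11, 5.13]{titch} bounds $|\sum_m e^{2\pi\mathrm{i}hy/m}|$ by $C_uq^{1-2\theta}$ for some $\theta=\theta(u)$. The Erd\H{o}s--Tur\'an inequality \cite{KN} then gives \eqref{eq:vdc}.
\end{enumerate}

\section{Dynamic Range Analysis}\label{s3}

In this section, we relate both reconstruction problems to one distance property of the moduli. We then compare the dynamic ranges of diagonal and arbitrary moduli.

\subsection{Undersampling with Outliers or Multiple Frequencies}

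Suppose that a harmonic signal with frequency $\vv f\in\Z^D$ is sampled on $\vv M_i^{-\top}\Z^D$. Its DFT has a peak at the class of $\vv f$ modulo $\Lambda_i=\vv M_i\Z^D$ \cite{guo26}. The DFT is periodic, so we measure the displacement of a peak by $\|\cdot\|_i:=\|\cdot\|_{\Lambda_i}$. This includes the additive remainder errors of \cite{MD2,guo26}, and it also lets an error wrap around the period.

A \emph{system of rate $q$} is a list $\vv M_1,\dots,\vv M_L$ of moduli with $|\det\vv M_i|\le q$. Repetitions are allowed. Fix an integer $\tau\ge0$ and a real accuracy $\rho\ge0$.

\smallskip
\noindent\textbf{Problem A (outliers).} Let $0\le\eta<1/2$ and $k=1/(1-2\eta)$. The unknown is $\vv f\in\cc Q_N$. We observe vector remainders $\tilde{\vv r}_i$ such that $\|\tilde{\vv r}_i-\vv f\|_i\le\tau$ for all but at most $\lceil\eta L\rceil$ indices. We must output a real vector within $\rho$ of $\vv f$.

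\smallskip
\noindent\textbf{Problem B (multiple frequencies).} Let $k\ge2$ be an integer. The unknown is a nonempty set $\cc F\subseteq\cc Q_N$ with $|\cc F|\le k$. For each $i$, we observe a set $\cc S_i$ of at most $k$ vector remainders. Every member of $\cc F$ is within $\tau$ of a member of $\cc S_i$ in $\|\cdot\|_i$, and conversely. We must output a set within Hausdorff distance $\rho$ of $\cc F$.

\smallskip
For $\tau=0$, the sets $\cc S_i$ are the vector residue sets of \cite{gMDCRT}. In Problem A, we put $\cc S_i=\{\tilde{\vv r}_i\}$. A vector $\vv x$ \emph{fits} the $i$-th modulus if $\|\vv x-\vv r\|_i\le\tau$ for some $\vv r\in\cc S_i$. A system \emph{solves} a problem if some decoder succeeds on all admissible inputs. We also write
\[
k'=\max\{2,k-1\},\quad
s=\begin{cases}\lfloor2\eta D\rfloor+1&\text{in Problem A,}\\ \min\{D,k'\}&\text{in Problem B.}\end{cases}
\]

Define the \emph{agreement} of $\vv z\in\Z^D$ by
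\[
\alpha(\vv z)=\frac1L\,\bigl|\{i:\|\vv z\|_i\le2\tau\}\bigr|.
\]
A system is \emph{$\sigma$-separating} if $\alpha(\vv z)<1/k$ whenever $\sigma<\|\vv z\|<N$.

\begin{lemma}\label{lm:sep}
A $\sigma$-separating system solves Problem B with $\rho=\sigma$. After repeating the list sufficiently often, it solves Problem A with $\rho=\sigma/2$. No repetition is needed if $L\ge4k$ and $\alpha(\vv z)\le1/(2k)$ for $\sigma<\|\vv z\|<N$.
\end{lemma}

\begin{proof}
In Problem B, output all $\vv x\in\cc Q_N$ that fit every modulus. This set contains $\cc F$. For each such $\vv x$ and each $i$, some $\vv f\in\cc F$ has $\|\vv x-\vv f\|_i\le2\tau$. One $\vv f$ serves at least $L/k$ indices, so $\|\vv x-\vv f\|\le\sigma$.

In Problem A, consider all $\vv x\in\cc Q_N$ that fit all but at most $\lceil\eta L\rceil$ moduli. The difference of any two has agreement greater than $1/k-2/L$. Repetition increases $L$ and preserves $\alpha$. So, under either stated condition, these vectors form a set of diameter at most $\sigma$. The center of its bounding box is within $\sigma/2$ of $\vv f$.
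\end{proof}

For the converse, call $\cc Z\subset\Z^D$ a \emph{blocking set} if $2\rho<\|\vv z\|<N/2$ for all $\vv z\in\cc Z$, and every modulus has $\|\vv z\|_i\le2\tau$ for some $\vv z\in\cc Z$. We say that such a $\vv z$ blocks that modulus.

\begin{lemma}\label{lm:block}
In Problem A, two vectors with $\alpha(\vv f-\vv f')\ge1/k$ can produce the same observation. A system with a blocking set $\cc Z$ does not solve Problem A if $|\cc Z|\le k$, and does not solve Problem B if $|\cc Z|\le k'$.
\end{lemma}

\begin{proof}
Since $\tau$ is an integer, two integer vectors at distance at most $2\tau$ in $\|\cdot\|_i$ have an integer midpoint, that is, a vector within $\tau$ of both.

In Problem A, report a midpoint wherever $\|\vv f-\vv f'\|_i\le2\tau$. At most $2\eta L$ indices remain. Split them into two sets of size at most $\lceil\eta L\rceil$, and report the remainders of $\vv f$ on one set and those of $\vv f'$ on the other. This proves the first claim. A blocking set of size at most $k$ contains a vector of agreement at least $1/k$. That vector is the difference of two points of $\cc Q_N$ more than $2\rho$ apart, so no decoder succeeds on both.

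In Problem B with $|\cc Z|\le k-1$, compare $\cc Z$ with $\cc Z\cup\{\vv 0\}$. If $\vv z$ blocks the $i$-th modulus, report $\cc Z\setminus\{\vv z\}$ together with a midpoint of $\vv 0$ and $\vv z$. If instead $\cc Z=\{\vv u,\vv v\}$, compare $\{\vv 0,\vv u+\vv v\}$ with $\{\vv u,\vv v\}$. These two sets can be matched with differences $\pm\vv u$, and also with differences $\pm\vv v$, so report the two midpoints of a suitable matching. In each case, the observation is admissible for both sets, and their Hausdorff distance exceeds $2\rho$. A common translation places both sets in $\cc Q_N$.
\end{proof}

\subsection{Maximum Dynamic Range}

In this subsection, $\tau=\rho=0$. Let $N^*(q)$ be the largest $N$ for which a system of rate $q$ solves the given problem. Define $N^*_{\rm diag}(q)$ likewise for diagonal systems. We first record an arithmetic lemma.

\begin{lemma}\label{lm:mult}
Fix $\beta\in(0,1]$ and an integer $n\ge1$, and let $q\to\infty$.
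\begin{enumerate}
\item There is a random positive integer $A$, always satisfying $\log A\le(\beta+o(1))q$, such that every $m\le\sqrt q$ divides $A$, and each $m\le q$ divides $A$ with probability at least $\beta$.
\item There are positive integers $A_1,\dots,A_n$ with $\log A_l\le(1/n+o(1))q$ such that every $m\le q$ divides one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_0=\prod_{p\le\sqrt q}p^{\lfloor\log_pq\rfloor}$, so $\log A_0\le\sqrt q\log q$. Every $m\le q$ divides $A_0p$ for some prime $p\in(\sqrt q,q]$. There are $J\sim q/\log q$ such primes. For 1), arrange them on a circle and multiply $A_0$ by a uniformly random run of $\lceil\beta J\rceil$ consecutive primes. For 2), divide them into $n$ nearly equal classes, and multiply $A_0$ by the product of each class.
\end{proof}

\begin{thm}\label{th:rangeA}
In Problem A with $\tau=\rho=0$, fix $D$ and $\eta$, and let $q\to\infty$. Then
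\[
\log N^*(q)=(1-2\eta+o(1))q.
\]
No uniquely determinable set of any shape has more than $e^{(1-2\eta+o(1))Dq}$ elements. For diagonal moduli,
\[
1-\frac{2\eta D}{s}-o(1)\le\frac{\log N^*_{\rm diag}(q)}{q^{1/s}}\le1+o(1).
\]
If $\eta<1/(2D)$, then $\log N^*_{\rm diag}(q)=(1-2\eta D+o(1))q$.
\end{thm}

\begin{proof}
We first treat arbitrary moduli. By Lemma~\ref{lm:mult} with $\beta=1-2\eta$, some value of $A$ is divisible by the determinants of at least a fraction $\beta$ of the moduli. Every $\vv z\in A\Z^D$ then has $\alpha(\vv z)\ge1/k$. By Lemma~\ref{lm:block}, a uniquely determinable set has at most $A^D$ elements.

For the construction, take all the lattices
\[
\{\vv x:x_1+tx_2+\dots+t^{D-1}x_D\equiv0\pmod p\},
\]
where $p\in(q/\log q,q]$ is prime and $1\le t\le q/\log q$. If $\vv z\not\equiv\vv 0\pmod p$, at most $D-1$ values of $t$ give a lattice containing $\vv z$. Hence
\begin{equation}\label{eq:rs}
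\alpha(\vv z)\le(1+o(1))\frac{\log N}{q}+o(1)\qquad(0<\|\vv z\|<N).
\end{equation}
Lemma~\ref{lm:sep} gives $\log N^*(q)\ge(1/k-o(1))q$.

We next treat diagonal moduli, whose entries may be taken positive. At most $s-1$ entries of a modulus exceed $y=q^{1/s}$. Let $A=\mathrm{lcm}(1,\dots,\lfloor y\rfloor)$. The average of $\alpha(A\vv e_j)$ over $j$ is at least $1-(s-1)/D\ge1-2\eta$. Therefore $N^*_{\rm diag}(q)\le A$.

If $\eta<1/(2D)$, take instead the random $A$ of Lemma~\ref{lm:mult} with $\beta=1-2\eta D$. At most one entry of a modulus exceeds $\sqrt q$. So the average of $\alpha(A\vv e_j)$ over $A$ and $j$ is at least $1-(1-\beta)/D=1-2\eta$. This gives the sharper upper bound.

Finally, take all diagonal matrices with $s$ entries equal to one prime $p\in(y/\log y,y]$ and the others equal to $1$. By considering one nonzero coordinate of $\vv z$, we get
\begin{equation}\label{eq:diag}
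\alpha(\vv z)\le1-\frac sD\Bigl(1-(1+o(1))\frac{\log N}{y}\Bigr).
\end{equation}
For every fixed $\varepsilon>0$ and large $q$, this is less than $1-2\eta$ when $\log N\le(1-2\eta D/s-\varepsilon)y$.
\end{proof}

At $\eta=0$, both ranges equal $e^{(1+o(1))Dq}$, in agreement with \cite{guo26}. A second frequency destroys this equality as well.

\begin{thm}\label{th:rangeB}
In Problem B with $\tau=\rho=0$, fix $D$ and $k$, and let $q\to\infty$. Then
\begin{gather*}
(1/k-o(1))q\le\log N^*(q)\le(1/k'+o(1))q,\\
(1/k-o(1))q^{1/D}\le\log N^*_{\rm diag}(q)\le(1+o(1))q^{1/s}.
\end{gather*}
\end{thm}

\begin{proof}
The lower bounds follow from Lemma~\ref{lm:sep}, using \eqref{eq:rs} and using \eqref{eq:diag} with $D$ in place of $s$. For the upper bounds, use Lemma~\ref{lm:block}. The vectors $A_l\vv e_1$ from Lemma~\ref{lm:mult} with $n=k'$ block every modulus. With $A=\mathrm{lcm}(1,\dots,\lfloor q^{1/s}\rfloor)$, the vectors $A\vv e_1,\dots,A\vv e_s$ block every diagonal modulus.
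\end{proof}

\begin{example}
Let $D=2$, $q=100$, and $\eta=1/4$. Any number of diagonal moduli gives $N\le\mathrm{lcm}(1,\dots,10)=2520$. Now take the $160$ matrices
\[
\begin{pmatrix}1&0\\ i&p\end{pmatrix},\qquad0\le i\le9,\quad29\le p\le97,\quad p\text{ prime}.
\]
Let $N=29\cdot31\cdots59>8.6\times10^{12}$ be the product of the smallest eight of these sixteen primes. A nonzero $\vv z$ with $\|\vv z\|<N$ vanishes modulo at most seven of the primes. For each other prime, it lies in at most one lattice. So it lies in at most $79$ of the $160$ lattices, and any $40$ outliers can be corrected. The same system determines any two frequencies in $\cc Q_N$.
\end{example}

\section{Lower Bounds on the Sampling Rate}\label{s4}

From now on, we assume
\begin{equation}\label{eq:stand}
\tau\ge1,\qquad\rho\ge\tau,\qquad N>6k\rho.
\end{equation}
Let $q^*$ be the least rate of a system that solves the given problem, and let $q^*_{\rm diag}$ be the least rate of a diagonal one. Put $R=\lfloor2\rho\rfloor+1\le3\rho$. By \eqref{eq:stand}, any integer vector with norm between $R$ and $kR$ is allowed in a blocking set.

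\subsection{Diagonal Moduli}

\begin{thm}\label{th:diag}
Assume \eqref{eq:stand}. In both problems,
\[
q^*_{\rm diag}\ge(4\tau+2)^s,
\]
and $q^*_{\rm diag}\ge(2k\tau/D)^D$ if $k>D$. If $\rho\ge2\tau$, then $q^*_{\rm diag}\le(Ck\tau\log N)^D$.
\end{thm}

\begin{proof}
If the $j$-th entry of a modulus is at most $4\tau+1$, then $R\vv e_j$ blocks it. When $q<(4\tau+2)^s$, this happens on all but at most $s-1$ axes. In Problem A, some $j$ then has $\alpha(R\vv e_j)\ge1-(s-1)/D\ge1/k$. In Problem B, $\{R\vv e_1,\dots,R\vv e_s\}$ is a blocking set. Lemma~\ref{lm:block} gives the first bound.

For $k>D$, let $n=\lceil k/D\rceil-1\ge1$ and
\[
\cc Z=\{lR\vv e_j:1\le l\le n,\ 1\le j\le D\},
\]
so that $|\cc Z|<k$. Suppose that the $j$-th entry $m$ of a modulus is less than $(n+1)(2\tau+1)$. Then two of the sets $lR+\{-\tau,\dots,\tau\}$, $0\le l\le n$, intersect modulo $m$, so $\cc Z$ blocks this modulus. Some modulus must be unblocked, and all its entries are at least $2k\tau/D$.

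For the upper bound, use the moduli $gp\vv I$ with $g=4\tau+1$ and $p\in\cc P(y)$. If $2\tau<|z_j|<N$, the multiple $gn$ of $g$ nearest to $z_j$ is nonzero. Agreement at $gp\vv I$ requires $p\mid n$. By \eqref{eq:primes}, the system is $2\tau$-separating for $y=Ck\log N$.
\end{proof}

Knowing the multiplicities of the remainders does not remove this loss. Suppose that $k\ge2^{D-1}$ and that every sampler reports exactly one erroneous remainder per frequency. Let $n=\lfloor(2^{1-D}k-1)/D\rfloor$. Let $\cc V_0$ and $\cc V_1$ be the even and odd vertices of $\{0,R+2\tau n\}^D$, and put
\[
\cc Z=\{\vv v+2\tau l\vv e_j:\vv v\in\cc V_0,\ 1\le l\le n,\ 1\le j\le D\}.
\]
The sets $\cc V_0\cup\cc Z$ and $\cc V_1\cup\cc Z$ lie in $\cc Q_N$, have at most $k$ points, and have Hausdorff distance at least $R$. Suppose that the $j$-th entry of a diagonal modulus is at most $2\tau(n+1)$. Then the neighbor $\vv v'$ of $\vv v\in\cc V_0$ along axis $j$ is within $2\tau$ of some $\vv v+2\tau l\vv e_j$, $0\le l\le n$, modulo the lattice. Shifting along each chain $\vv v,\vv v+2\tau\vv e_j,\dots,\vv v+2\tau l\vv e_j,\vv v'$ matches the two sets within $2\tau$, and the midpoints form a common observation. Hence diagonal moduli still need a rate above $(2\tau(n+1))^D$, which has order $(k\tau)^D$.

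\subsection{Arbitrary Moduli}

We now block all lattices of small index at once. The blocking set has three parts. The first catches lattices with a very short vector, the second catches lattices with many vectors shorter than $\tau$, and the third catches the rest by counting.

\begin{thm}\label{th:lower}
There is $c>0$ such that the following holds in both problems. Assume \eqref{eq:stand} and let $1\le d\le D$. If $d=1$, or if $d\ge2$ and $\rho/\tau\le ck^{1/(d-1)}$, then $q^*\ge c\,\Phi_d$.
\end{thm}

\begin{proof}
Suppose first that $k<12$. For small $c$, the hypothesis forces $d=1$. The vector $R\vv e_1$ blocks every lattice of index at most $2\tau$. Therefore $q^*>2\tau\ge c\,\Phi_1$.

Now let $k\ge12$, $h=(k/6)^{1/D}/3$, $n=\lfloor k/6\rfloor$, and $W=\mathrm{span}(\vv e_1,\dots,\vv e_d)$. Define
\begin{align*}
\cc Z_1&=\{R\vv v:\vv v\in\Z^D,\ 0<\|\vv v\|\le h\},\\
\cc Z_3&=\{lR\vv e_1:1\le l\le n\}.
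\end{align*}
Let $\cc Z_2$ consist of the points of $W$ with one coordinate equal to $\pm R$ and the others in $\tau\Z\cap[-R,R]$. Then $|\cc Z_1|\le(3h)^D=k/6$ and $|\cc Z_3|\le k/6$. For small $c$, we also have
\[
|\cc Z_2|\le2d(7\rho/\tau)^{d-1}\le k/6.
\]
The union has at most $k/2$ points, all with norms in $[R,kR]$. By Lemma~\ref{lm:block}, a successful system contains a lattice $\Lambda$ that none of these points blocks. Let $\lambda_1\le\dots\le\lambda_D$ be its successive minima in the maximum norm.

Since $\cc Z_1\cap\Lambda$ is empty, $\lambda_1>h$.

We claim that $\lambda_{D-d+1}>\tau/D$. Otherwise, $D-d+1$ independent lattice vectors of norm at most $\tau/D$ span a subspace that meets $W$ nontrivially. Choose $\vv w$ in the intersection with $\|\vv w\|=R$. Rounding its coefficients in these lattice vectors gives $\|\vv w\|_\Lambda\le\tau/2$. Some point of $\cc Z_2$ is within $\tau$ of $\vv w$, and it blocks $\Lambda$. This proves the claim.

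Finally, let $\cc E=\{-\tau,\dots,\tau\}^D$. By \eqref{eq:henk} with $t=2\tau$, each class modulo $\Lambda$ contains at most $C\prod_j\max\{1,\tau/\lambda_j\}$ points of $\cc E$. So $\cc E$ meets at least $c\prod_j\min\{\tau,\lambda_j\}$ classes. Since $\cc Z_3$ does not block $\Lambda$, the sets $lR\vv e_1+\cc E$, $0\le l\le n$, are disjoint modulo $\Lambda$. Hence
\begin{align*}
\det\Lambda&\ge c(n+1)\prod_j\min\{\tau,\lambda_j\}\\
&\ge ck(\tau/D)^d\min\{\tau,h\}^{D-d}\ge c\,\Phi_d.\qedhere
\end{align*}
\end{proof}

The proof indicates the shape of an optimal lattice in phase $d$ when $k\le\tau^D$. It should have $D-d$ independent vectors of length about $k^{1/D}$, and be sparse in the other $d$ directions.

\section{Non-Diagonal Moduli Attaining the Bounds}\label{s5}

\subsection{Motivating Example}

Let $D=2$, $\eta=1/4$, and $N=9000\tau$. Let $\vv b$ range over $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$, and put $g_{\vv b}=4\tau\|\vv b\|_1+1$. For each of the seven primes $11\le p\le31$, take the lattice
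\[
\{\vv x:\vv b\cdot\vv x\equiv0\pmod{g_{\vv b}p}\}.
\]
Let $6\tau<\|\vv z\|<N$. At most one $\vv b$ has $|\vv b\cdot\vv z|\le2\tau\|\vv b\|_1$, because any two of these inequalities imply $\|\vv z\|\le6\tau$. For each other $\vv b$, the multiple $g_{\vv b}n$ nearest to $\vv b\cdot\vv z$ has $0<|n|<11\cdot13\cdot17$. Agreement requires $p\mid n$, which holds for at most two of the primes. Thus $\vv z$ agrees on at most $7+3\cdot2=13$ of the $28$ moduli.

This system tolerates seven outliers with accuracy $3\tau$, at rate $31(8\tau+1)$. For $\tau=1000$, the rate is $248{,}031$. By Theorem~\ref{th:diag}, any number of diagonal moduli would need a rate of at least $16{,}016{,}004$.

The example first projects the frequency by a small integer matrix, and then reduces the projection modulo an integer. To reach $\Phi_d$, we need projections with entries as small as possible.

\subsection{Projection Families}

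Let $T$ be a positive integer. A finite list $\cc B$ of $d\times D$ integer matrices is a \emph{$(\sigma,T)$-projection family} if it has the following two properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=2.6em]
\item $\|\vv B\vv x\|\le T\|\vv x\|/(2\tau)$ for all $\vv B\in\cc B$ and $\vv x\in\R^D$.
\item For each $\vv x\in\R^D$ with $\|\vv x\|>\sigma$, at most a fraction $1/(8k)$ of the matrices have $\|\vv B\vv x\|\le T$.
\end{enumerate}
These properties imply $T\ge2\tau$. For $d=D$, the identity matrix alone is such a family, with $\sigma=T=2\tau$.

\begin{lemma}\label{lm:proj}
For $1\le d<D$, there is a $(\sigma,T)$-projection family with
\[
T\le C\tau k^{1/d-1/D},\qquad\sigma\le C\tau k^{1/d},\qquad|\cc B|\le Ck^D.
\]
\end{lemma}

\begin{proof}
Let $K\ge1$ be chosen later; no constant below depends on it. Put $a=K^{1/d-1/D}$ and $w=K^{-1/D}$, so that $a^dw^{D-d}=1$ and $w/a=K^{-1/d}$.

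Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_d$ be a uniformly random orthonormal frame, and let $\vv P$ be the orthogonal projection onto its span. For a fixed unit vector $\vv u$, the variable $\|\vv P\vv u\|_2^2$ has the beta distribution with parameters $d/2$ and $(D-d)/2$. Therefore, for all $\delta>0$,
\begin{align}
\Pr[\|\vv P\vv u\|_2\le\delta]&\le C\delta^d,\label{eq:beta1}\\
\Pr[\|\vv u-\vv P\vv u\|_2\le\delta]&\le C\delta^{D-d}.\label{eq:beta2}
\end{align}
Consider the random convex body
\[
\cc K=\{\vv x:\|\vv P\vv x\|_2\le a,\ \|\vv x-\vv P\vv x\|_2\le w\},
\]
whose volume does not depend on $K$. For $\gamma>0$, \eqref{eq:beta2} bounds the expected number of nonzero integer points in $\gamma\cc K$ by
\[
\sum_{0<\|\vv v\|_2\le2\gamma a}C\Bigl(\frac{\gamma w}{\|\vv v\|_2}\Bigr)^{D-d}
\le C(\gamma w)^{D-d}(\gamma a)^d=C\gamma^D.
\]
Fix $\gamma$ so that this is at most $1/2$, and condition on the event that there is no such point.

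On this event, the successive minima of $\Z^D$ with respect to $\cc K$ are at least $\gamma$. By Minkowski's second theorem, they are also at most $C$. Rounding coefficients in $D$ independent integer vectors of $C\cc K$ gives $\R^D=\Z^D+C_1\cc K$. We can therefore choose integer vectors
\[
\vv b_j=(1+\sqrt d\,C_1)\,a\,\boldsymbol\omega_j+\boldsymbol\xi_j,\qquad\boldsymbol\xi_j\in C_1\cc K,
\]
say the lexicographically first ones. Let $\vv B$ have these $d$ rows. Each row has $\ell_1$ norm at most $C_2a$, so (P1) holds with $T=\lceil2\tau C_2a\rceil$.

Since $|\boldsymbol\xi_j\cdot\vv x|\le C_1(a\|\vv P\vv x\|_2+w\|\vv x\|_2)$, the triangle inequality gives
\[
\|\vv B\vv x\|_2\ge a\|\vv P\vv x\|_2-\sqrt d\,C_1w\|\vv x\|_2.
\]
Put $\sigma=T/w$. If $\|\vv x\|>\sigma$ and $\|\vv B\vv x\|\le T$, then $\|\vv B\vv x\|_2\le\sqrt d\,w\|\vv x\|_2$, and so
\[
\|\vv P\vv x\|_2\le\sqrt d\,(1+C_1)K^{-1/d}\|\vv x\|_2.
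\]
By \eqref{eq:beta1}, this has conditional probability at most $C_3/K$, where we may take $C_3\ge1$.

The matrix $\vv B$ takes $J\le(Ca)^{dD}$ values. List each value $\lfloor2J\mu\rfloor$ times, where $\mu$ is its conditional probability. The list has length between $J$ and $2J$, and each relative frequency is at most $2\mu$. Thus (P2) holds for $K=16C_3k$, and the stated bounds follow.
\end{proof}

Given a projection family and an integer $q\ge4$, let $\cc M(\cc B,q)$ be the list of all lattices
\begin{equation}\label{eq:lat}
\{\vv x\in\Z^D:\vv t^\top\vv B\vv x\equiv0\pmod p\},
\end{equation}
indexed by $\vv B\in\cc B$, $p\in\cc P(q)$, and $\vv t\in\{0,\dots,q-1\}^d$. Each has index $1$ or $p$. If $\vv v\not\equiv\vv 0\pmod p$, fixing all but one suitable coordinate of $\vv t$ shows that
\begin{equation}\label{eq:hash}
\Pr_{\vv t}[\vv t^\top\vv v\equiv0\ (\mathrm{mod}\ p)]\le2/q.
\end{equation}

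\begin{lemma}\label{lm:hash}
Let $\cc B$ be a $(\sigma,T)$-projection family, and suppose that
\begin{equation}\label{eq:q}
q\ge Ck\bigl(T^d+T\log(TN)\bigr),
\end{equation}
where $C$ is large enough in terms of $d$ alone. Then $\cc M(\cc B,q)$ has $\alpha(\vv z)\le1/(4k)$ for $\sigma<\|\vv z\|<N$.
\end{lemma}

\begin{proof}
By (P1), agreement at the lattice \eqref{eq:lat} implies
\[
\vv t^\top(\vv B\vv z-\vv v)\equiv0\pmod p
\]
for some $\vv v\in\Z^d$ with $\|\vv v\|\le T$. By (P2), we may discard a fraction $1/(8k)$ of the matrices and assume that a coordinate $y$ of $\vv B\vv z$ has $T<|y|\le TN$.

The integers $y-v$ with $|v|\le T$ are nonzero. By \eqref{eq:primes}, at most a fraction $CT\log(TN)/q$ of the primes divide one of them. For every other prime, all the vectors $\vv B\vv z-\vv v$ are nonzero modulo $p$. By \eqref{eq:hash}, agreement then occurs for at most a fraction $2(2T+1)^d/q$ of the vectors $\vv t$. Under \eqref{eq:q}, the last two fractions sum to at most $1/(8k)$.
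\end{proof}

\subsection{The Least Sampling Rate}

We can now prove the upper bounds that match Theorem~\ref{th:lower}.

\begin{thm}\label{th:upper}
There is $C$ such that the following holds in both problems. Assume \eqref{eq:stand} and let $1\le d\le D$. If $d<D$, assume $\rho/\tau\ge Ck^{1/d}$. If $d=D$, assume $\rho\ge2\tau$ in Problem B; in Problem A, $\rho\ge\tau$ suffices. Then:
\begin{enumerate}
\item $q^*\le C\,\Phi_d\log N$.
\item If $d\ge2$ and $\log N\le\tau$, then $q^*\le C\,\Phi_d$.
\item For every $u\ge1$ there are $\theta>0$ and $C'$, depending only on $u$ and $D$, such that $q^*\le C'\Phi_1$ when $d=1$, $N\le\tau^u$, and $k\le\tau^\theta$.
\end{enumerate}
Each bound is attained with at most $Ck\log N$ moduli.
\end{thm}

\begin{proof}
If $k>\tau^D$, then $\Phi_d=\Phi_D$, and it suffices to treat $d=D$. For $d=D$, use the identity family. Otherwise, use Lemma~\ref{lm:proj}. In each case $kT^d\le C\,\Phi_d$, and \eqref{eq:stand} gives $\log(TN)\le C\log N$. So \eqref{eq:q} can be met at the rate in 1). Under the hypothesis of 2), we have $T\log N\le T^d$, so it can be met at the rate in 2).

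For 3), take $\theta$ from \eqref{eq:vdc} with $u+1$ in place of $u$. Let $q=\lceil C_4kT\rceil$, where $C_4\ge4$ is large in terms of $u$. Use the lattices
\[
\{\vv x:\vv B\vv x\equiv0\pmod m\},
\]
with $\vv B\in\cc B$ and all integers $m\in(q/2,q]$. As in Lemma~\ref{lm:hash}, we may assume that $y=|\vv B\vv z|$ lies in $(T,TN]$, and $TN\le q^{u+1}$. Agreement requires $|y-mn|\le T$ for some integer $n\ge1$.

Suppose first that $y\le q^{3/2}$. Since $mn>2T$ and $y>T$, we have $y/(2q)\le n\le4y/q$. Each $n$ allows at most $2T/n+1$ values of $m$. So there are at most $16T+4\sqrt q$ such values in total. If $y>q^{3/2}$, apply \eqref{eq:vdc} with $\delta=2T/q$. In either case, the fraction of agreeing $m$ is at most $CT/q+C_uq^{-\theta}$. Since $q\ge C_4\tau$ and $k\le\tau^\theta$, this is at most $1/(8k)$ for large $C_4$.

In all three cases, we now have a system with $\alpha(\vv z)\le1/(4k)$ for $\sigma<\|\vv z\|<N$. Draw $L=\lceil13Dk\log(2N)\rceil$ of its moduli independently. By the Chernoff bound, a given $\vv z$ has agreement above $1/(2k)$ with probability at most $e^{-L/(12k)}$. There are fewer than $(2N)^D$ vectors $\vv z$, so some draw works for all of them. Lemma~\ref{lm:sep} completes the proof.
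\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} together give \eqref{eq:phi}. For instance, let $D=2$, $k\le\tau^2$, and $\log N\le\tau$. The least rate has order $k\tau^2$ for $2\le\rho/\tau\le ck$. It drops to $k^{3/2}\tau$, within a factor $O(\log N)$, for $\rho/\tau\ge Ck$. Diagonal moduli need order $k^2\tau^2$ in both ranges. We record two further consequences.

\begin{cor}\label{cor:fixed}
Fix $D$, $u>1$, and $\eta$ or $k$. Fix a ratio $\rho/\tau\ge Ck$, and let $\tau\to\infty$ with $6k\rho<N\le\tau^u$. Then $q^*=\Theta(\tau)$, whereas $q^*_{\rm diag}\ge(4\tau)^s$.
\end{cor}

\begin{proof}
Combine Theorem~\ref{th:diag} with the case $d=1$ of Theorems~\ref{th:lower} and~\ref{th:upper}.
\end{proof}

\begin{cor}\label{cor:dim}
There is an absolute constant $C_0$ such that, for every $D$, conditions \eqref{eq:stand} and $\rho\ge C_0Dk\tau$ imply
\[
q^*\le C_0Dk^2\tau\log N.
\]
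\end{cor}

\begin{proof}
Let $H=\lceil8k\rceil$ and $T=2\tau DH$. Let $\cc B$ consist of all row vectors in $\{1,\dots,H\}^D$, so (P1) holds. Suppose that $|x_j|>2T$. Once the other entries of $\vv B$ are fixed, at most one value of its $j$-th entry gives $|\vv B\vv x|\le T$. Hence (P2) holds with $\sigma=2T$. Apply Lemma~\ref{lm:hash} with $d=1$, and then Lemma~\ref{lm:sep}.
\end{proof}

For any fixed $\eta>0$, this rate is $O(D\tau\log N)$. The rate of a diagonal system exceeds $(4\tau)^{2\eta D}$, which is exponential in the dimension.

\subsection{Polynomial-Time Reconstruction}

The decoders in Lemma~\ref{lm:sep} search through $N^D$ vectors, and $N$ may be exponential in a power of $q$. For the full system $\cc M(\cc B,q)$, the following procedure avoids this search. Put $\ell=\lceil17k(4T+1)\rceil$ and $X=TN$.

\begin{description}[leftmargin=1.3cm]
\item[Step 1:] For each $(\vv B,p)$, list by enumeration the set $\cc Y(\vv B,p)$ of all $\vv y\in\mathbb F_p^d$ with the following property. For at least $1/8$ of the vectors $\vv t$, there are a remainder $\vv r$ observed at $(\vv B,p,\vv t)$ and $\vv v\in\Z^d$ with $\|\vv v\|\le T$ such that
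\[
\vv t^\top(\vv y-\vv B\vv r-\vv v)\equiv0\pmod p.
\]

\item[Step 2:] For each $\vv B$ and $1\le j\le d$, find all integers $y\in[-X,X]$ that are congruent to the $j$-th coordinate of a member of $\cc Y(\vv B,p)$ for at least $1/8$ of the primes. These are the candidate values of the $j$-th row of $\vv B$.

\item[Step 3:] For every choice of $D$ independent rows from the matrices in $\cc B$, and every choice of their candidate values, solve the resulting linear system. Keep the solutions in $\cc Q_N$, and apply the rule of Lemma~\ref{lm:sep} to them.
\end{description}

\begin{thm}\label{th:alg}
Fix $D$. Let $\cc B$ be the identity family or a family from Lemma~\ref{lm:proj}, and let $q$ satisfy \eqref{eq:q} with a large enough constant. For $\cc M(\cc B,q)$, the above procedure solves Problem A with accuracy $\sigma/2$ and Problem B with accuracy $\sigma$, in deterministic time polynomial in $q$.
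\end{thm}

\begin{proof}
We first bound the lists in Step 1. Suppose that $\cc Y(\vv B,p)$ contains $n=\lceil16k\rceil$ points, no two of which differ modulo $p$ by a vector of norm at most $2T$. For each point, collect the pairs $(\vv t,\vv r)$ that witness its membership, with one $\vv r$ for each $\vv t$. Each collection has at least $q^d/8$ pairs, out of at most $kq^d$ pairs in all. By \eqref{eq:hash} and \eqref{eq:q}, two collections share at most
\[
2(4T+1)^dq^{d-1}\le q^d/(200k)
\]
pairs. Since $n\le17k$, inclusion--exclusion gives
\[
k\ge\frac n8-\frac{n^2}{400k}\ge2k-\frac{289k}{400}>k,
\]
a contradiction. So fewer than $17k$ cubes of radius $2T$ cover $\cc Y(\vv B,p)$, and each coordinate takes at most $\ell$ values on it.

We next implement Step 2. Let $J=|\cc P(q)|$ and $\nu=32\ell$. Consider the integer polynomials of degree less than $\nu$ that vanish modulo each $p$ at all listed values of the $j$-th coordinate. They form a lattice of index at most $q^{J\ell}$. Scale the coefficient of degree $i$ by $X^i$ and apply lattice reduction. This gives a nonzero such polynomial $Q$ with
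\[
|Q(y)|\le(4X)^\nu q^{J/32}<q^{J/16}\qquad(|y|\le X).
\]
The last inequality follows from $J\log q\ge cq$ and \eqref{eq:q}. If $y$ is listed for at least $J/8$ primes, then $Q(y)$ is divisible by their product, which is at least $(q/2)^{J/8}\ge q^{J/16}$. Hence $Q(y)=0$. So Step 2 only needs to test the fewer than $\nu$ integer roots of $Q$.

Finally, we show that no relevant vector is missed. Since $L\ge q\ge4k$, every $\vv x$ accepted by the rule of Lemma~\ref{lm:sep} fits at least half of the moduli. By averaging, for at least $1/4$ of the matrices $\vv B$, it fits at least $1/4$ of the moduli built from $\vv B$. For each such $\vv B$ and at least $1/8$ of the primes, it fits for at least $1/8$ of the vectors $\vv t$. By (P1), $\vv B\vv x\bmod p$ then belongs to $\cc Y(\vv B,p)$. Thus Step 2 finds every coordinate of $\vv B\vv x$.

By (P2), these matrices have no common nonzero kernel vector. Their rows therefore span $\R^D$, and Step 3 finds $\vv x$. The accuracy follows from Lemmas~\ref{lm:sep} and~\ref{lm:hash}. All of $L$, $|\cc B|$, $\nu$, $\tau$, and $\log X$ are polynomially bounded in $q$, and a fit can be tested by trying the $(2\tau+1)^D$ errors. Hence the running time is polynomial in $q$.
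\end{proof}

Theorem~\ref{th:alg} attains the rates in parts 1) and 2) of Theorem~\ref{th:upper} with polynomially many moduli. It does not cover the shortened lists of $O(k\log N)$ moduli, for which exhaustive search is polynomial in $q$ when $N$ is.

\section{Conclusion}\label{s6}

This paper has compared diagonal and non-diagonal matrix moduli under a determinant constraint, for frequencies in a cube and worst-case errors. With two frequencies, or with a fixed outlier fraction of at least $1/(2D)$, non-diagonal moduli keep an exponential dynamic range while diagonal moduli do not. For a polynomial range and a large enough constant error amplification, they also need a rate only linear in the error bound, where diagonal moduli need a rate at least quadratic in it. As the number of frequencies grows, or the outlier fraction approaches $1/2$, the least rate follows the $D$ phases of \eqref{eq:phi}.

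Three cases are not settled here. The bounds leave constant-factor windows of $\rho/\tau$ between the phases. They leave a factor $\log N$ outside the conditions of parts 2) and 3) of Theorem~\ref{th:upper}. When the multiplicities of the remainders are known, our constructions and a diagonal lower bound of order $(k\tau)^D$ still apply, but the optimal non-diagonal rate remains open.

\end{document}
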